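# Two Nested Sequences Suffice: Worst-Case Exponential Gains of Model Averaging over Model Selection in Nearly Orthonormal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along one nested sequence of least squares fits, the oracle risk of model selection is at most twice that of model averaging, whatever the design. We show that this bound has no analogue for two sequences. With two sequences and an orthonormal design, the ratio is at most four. Once the Gram eigenvalues may range over $[e^{-\delta},e^{\delta}]$, for any fixed $\delta>0$, the ratio can be exponential in the number $p$ of predictors. This happens with i.i.d. errors and bounded average signal, provided the sample size is large enough relative to $p$. For $L\ge2$ sequences and $\delta\le1/4$, the logarithm of the worst ratio is
$$\Theta(\delta^2p)\exp\{-\Theta(1/(\delta\sqrt L))\}+O(\log p),$$
where the absolute constants differ between the upper and lower bounds. We also construct nearly orthonormal regressions in which averaging over two sequences has risk $O(\log n)$, while every subset model has risk at least a power of $n$.

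*Some key words:* Lower bound, model averaging, model selection, non-nested models, risk comparison, triangular truncation.

## 1 Introduction

Model selection (MS) keeps one fit from a list of candidates, and model averaging (MA) takes a convex combination of the fits. Optimality theory usually compares each method with its own oracle, as in Hansen (2007). To learn what averaging adds, one must compare the two oracles.

Peng and Yang (2022) did so for nested models with orthonormal predictors. Xu and Zhang (2025) allowed general designs, grouped predictors, and heteroscedastic or autocorrelated errors. Under an ordering assumption, their Theorem 1 says that MA removes at most half of the oracle MS risk. B. Cui and Yang (2026, Proposition 2) prove the same bound for any nested list with homoscedastic errors. G. Cui and Yang (2026) characterize when the gain along one sequence is negligible. For one nested sequence, then, dropping orthonormality leaves the factor two intact.

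Less is known outside that case. Peng, Li and Yang (2025) treat all subsets of an orthonormal basis. B. Cui and Yang (2026) show that non-nested MA can improve the order of the risk. Their general bounds are conditional on the behavior of quantities along an oracle path. Their Example 1 uses a growing number of predictor groups, with correlations between group directions tending to one.

This paper asks whether the conclusion of Xu and Zhang survives a much smaller change: a second ordering of the predictors, in a design that is almost orthonormal. Our contributions are the following.

(i) We give an explicit example with two nested sequences in which the oracle risk ratio is exponential in the number of predictors. The condition number of the design can be any fixed number above one.

(ii) We bound the worst ratio from both sides, jointly in the number of predictors, the number of sequences, and the distance from orthonormality. The bounds locate, up to absolute constants, how much correlation can be tolerated.

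(iii) We show that averaging over two sequences can beat even the best subset model by a power of the sample size. Under Gaussian errors with known variance, Mallows weights realize a gain of this order. A fixed discrete weight set cannot.

The proofs use two classical ideas from operator theory. One is the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970; Kahan, 1973), which also governs perturbations of Cholesky factors (Drmač, Omladič and Veselić, 1994). The other is Carleman's method of bounding a resolvent through a determinant.

Section 2 states the setting and the questions. Sections 3 and 4 answer them. Section 5 gives the constructions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model Setting and Questions

Let
$$y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad E\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)=\Omega,$$
where $X$ is a nonrandom $n\times p$ matrix, $p<n$, and $\Omega$ is positive definite. We absorb the usual factor $n^{-1/2}$ into $X$, so an orthonormal design has $X^\top X=I$.

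Candidate $m$ **omits** the predictors in $S_m\subseteq\{1,\dots,p\}$ and has hat matrix $P_m$. The empty model is allowed. For $w$ in the unit simplex, put $P(w)=\sum_m w_mP_m$ and
$$R(w)=E\|P(w)y-\mu\|^2=\|\{I-P(w)\}\mu\|^2+\operatorname{tr}\{P(w)^2\Omega\}.$$
We call the first term the squared bias. Let $R^{\rm MA}$ be the minimum of $R$ over the simplex, and $R^{\rm MS}$ its minimum over the vertices.

**Condition D($\delta$).** All eigenvalues of $X^\top X$ lie in $[e^{-\delta},e^{\delta}]$.

**Condition N($L$).** The candidate list is a union of at most $L$ nested sequences.

Let $K(p,L,\delta)$ be the supremum of $R^{\rm MS}/R^{\rm MA}$ over all $n$, $X$, $\beta$, $\Omega$ and lists that satisfy both conditions and have $R^{\rm MA}>0$. Let $K^*(p,L,\delta)$ be the same supremum under the further restrictions
$$\Omega=I_n,\qquad \|\mu\|^2\le n. \tag{2.1}$$
These restrictions imply Assumptions 1 and 2 of Xu and Zhang (2025). Clearly $1\le K^*\le K$.

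For orthonormal designs, an elementary argument in Appendix A.4 gives $K(p,L,0)\le2L$. We ask four questions.

- **Q1.** Is $K(p,2,\delta)$ bounded in $p$ for some $\delta>0$?
- **Q2.** How does the worst ratio depend on $p$, $L$ and $\delta$?
- **Q3.** Can a second sequence improve the rate in $n$, and can estimated weights realize the improvement?
- **Q4.** How much of the improvement survives on a discrete weight set?

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $e_j$ is a standard basis vector.

## 3 Comparisons of MS and MA over Several Sequences

### 3.1 The worst ratio of oracle risks

**Theorem 1 (Answer to Question Q1).** *Let $\delta>0$, $p\ge4$ and $\zeta=\tanh\{\pi^2/(4\delta)\}$. Then*
$$K^*(p,2,\delta)\ \ge\ e^{-2\delta}(1-\zeta^2)\,\zeta^{-2\lfloor p/2\rfloor}.$$

Since $\zeta<1$, the bound is exponential in $p$ for every $\delta>0$. If the Gram matrix may have condition number 100, it grows by a factor of about 1.26 per predictor.

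**Remark 1.** The gain is not caused by badly ordered predictors. In the example, the signal per predictor decreases from group to group along each sequence. This is the ordering required by Assumption 3 of Xu and Zhang (2025). Every candidate omits a relevant predictor.

The next theorem shows how far the example can be pushed.

**Theorem 2 (Answer to Question Q2).** *There are absolute constants $c_1,C_1,c_2,C_2>0$ such that, for $p\ge4$, $L\ge2$ and $0<\delta\le1/4$,*
$$K^*(p,L,\delta)\ \ge\ \frac1{5p}\exp\Big\{c_1\delta^2p\,e^{-C_1/(\delta\sqrt L)}\Big\}, \tag{3.1}$$
$$K(p,L,\delta)\ \le\ 6\min(L,p+1)\exp\Big\{C_2\delta^2p\,e^{-c_2/(\delta\sqrt L)}\Big\}. \tag{3.2}$$
*For a given list, the factor $6\min(L,p+1)$ may be replaced by $3K_0$, where $K_0$ is the worst ratio of that list under orthonormal designs.*

The lower bound uses i.i.d. errors, while the upper bound holds for every $\Omega$.

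**Corollary 1.** *There are absolute constants $c,C>0$ such that the following hold for $0<\delta\le1/4$ and $2\le L\le p/3$.*

*(i) If $\delta\sqrt L\log(p/L)\le c$, then $K(p,L,\delta)\le CL$.*

*(ii) If $\delta\sqrt L\log(p/L)\ge C$, then $K^*(p,L,\delta)\ge(5p)^{-1}\exp(c\sqrt{p/L})$.*

For a fixed number of sequences, the worst ratio therefore passes from bounded to superpolynomial at $\delta\asymp1/\log p$. For unrestricted lists, letting $L\to\infty$ in Theorem 2 gives
$$\log K=\Theta(\delta^2p)+O(\log p).$$

**Remark 2.** The list of all subsets has $K_0\le2$. By Theorem 2, all-subset MA cannot improve the order of the oracle risk when $\delta=O(p^{-1/2})$, whatever the error covariance.

### 3.2 Rates and estimated weights

In Theorem 1, $n$ is chosen after $p$ and is very large. Some such restriction is unavoidable. Under (2.1) and Condition N($L$), nonempty candidates give $R^{\rm MS}\le2n$ and $R^{\rm MA}\ge1/L$. For fixed $L$, the gain is thus at most polynomial in $n$. The next theorem shows that a polynomial gain occurs, even when MS may choose among all subsets.

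**Theorem 3 (Answer to Question Q3).** *For every $\delta>0$ there is $\alpha>0$ with the following property. For all large $n$, there is a regression satisfying Condition D($\delta$) and (2.1) in which*

*(i) each of the $2^p$ subset models has risk at least $n^\alpha$;*

*(ii) a list of $O(\log n)$ models forming two nested sequences has $R^{\rm MA}=O(\log n)$.*

*The implied constants depend only on $\delta$.*

**Corollary 2.** *In these regressions, let $\varepsilon\sim N(0,I_n)$. Let $\hat w$ minimize the Mallows criterion $\|y-P(w)y\|^2+2\operatorname{tr}P(w)$ over the simplex of the list in (ii). Then*
$$\|P(\hat w)y-\mu\|^2=O_p(\log n).$$
*With probability tending to one, every model in that list has loss at least $n^\alpha/2$.*

The last statement covers every data-driven rule for selecting from the list. The exponent $\alpha$ from our proof is small. We do not claim the ordering property of Remark 1 for these regressions.

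## 4 Comparison with a Discrete Weight Set

Let $R^{\rm MA}_N$ be the smallest risk over simplex weights that are multiples of $1/N$ (Hansen, 2007). For one sequence, and under their assumptions, Xu and Zhang (2025) prove
$$R^{\rm MA}_N-R^{\rm MA}\le R^{\rm MS}/(2N).$$
In their setting a moderate $N$ therefore comes close to the MA oracle in ratio. With two sequences it need not.

**Proposition 1 (Answer to Question Q4).** *Under Condition D($\delta$), for every list, every $\Omega$ and every $N\ge1$,*
$$R^{\rm MA}_N\ge e^{-2\delta}R^{\rm MS}/N.$$

In Theorem 3, coming within a constant factor of $R^{\rm MA}$ thus requires $N$ of order at least $n^\alpha/\log n$.

## 5 Two Examples

### 5.1 Describing a design through its residuals

Put $Z=X(X^\top X)^{-1}$, with columns $z_j$, and let $G=Z^\top Z=(X^\top X)^{-1}$. Since $X=ZG^{-1}$, we may specify $Z$ instead of $X$. Condition D($\delta$) holds exactly when the spectrum of $G$ lies in $[e^{-\delta},e^\delta]$.

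Let $G_S^+$ be the inverse of the principal submatrix $G_{SS}$, padded with zeros. Then $ZG_S^+e_j$ is the *dual vector* of $z_j$ within $S$. It is the unique vector in $\operatorname{span}\{z_i:i\in S\}$ that has inner product one with $z_j$ and zero with the other $z_i$, $i\in S$.

We have $z_j^\top\mu=\beta_j$. The residual of the model omitting $S$ is the projection of $\mu$ on $\operatorname{span}\{z_j:j\in S\}$, namely $ZG_S^+\beta$. Its squared bias $B(S)$ satisfies
$$e^{-\delta}\|\beta_S\|^2\le B(S)\le e^\delta\|\beta_S\|^2,\qquad B(S)\ge\beta_j^2/\|z_j\|^2\quad(j\in S). \tag{5.1}$$

Given $w$, let the random set $S$ equal $S_m$ with probability $w_m$. Put $\gamma_j=\Pr(j\in S)$ and $\Gamma=\operatorname{diag}(\gamma_j)$. On the coordinates with $\gamma_j>0$, define a matrix $W$ by
$$We_j=E(G_S^+e_j\mid j\in S).$$
Then
$$\{I-P(w)\}\mu=ZW\xi,\qquad \xi=\Gamma\beta. \tag{5.2}$$
We will make $W$ nearly singular while keeping $G$ close to the identity.

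### 5.2 A triangular rotation

Fix $\eta>0$ and $T\ge1$. Let $U$ be the $T\times T$ shift, with $(Ux)_t=x_{t+1}$ for $t<T$ and $(Ux)_T=0$. Define
$$\psi(z)=\frac{2\eta}\pi\log\frac{1+z}{1-z},\qquad \Psi=\psi(U),\qquad Z_0=\begin{pmatrix}\cos\Psi&\sin\Psi\\-\sin\Psi&\cos\Psi\end{pmatrix}.$$
Functions of $U$ are given by their Taylor series, which terminate. The function $\psi$ maps the unit disc conformally onto the strip $|\operatorname{Im}\psi|<\eta$, and maps $(-1,1)$ onto the real line.

Call the columns of $Z_0$ $a_1,\dots,a_T,b_1,\dots,b_T$, and let $u_t=(e_t,0)\in\mathbb R^{2T}$. Write $a(x)=\sum_tx_ta_t$, and define $b(x)$ and $u(x)$ likewise. Put $v_\zeta=(1,\zeta,\dots,\zeta^{T-1})^\top$.

**Lemma 1.**

*(i) The spectrum of $Z_0^\top Z_0$ lies in $[e^{-2\eta},e^{2\eta}]$. Both diagonal blocks equal a matrix $\Sigma_0$ with $(\Sigma_0)_{11}=1$. The upper right block $\Sigma_1$ is skew-symmetric, and $\|\Sigma_1\|\le\sinh2\eta$.*

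*(ii) The dual vector of $a_t$ within $\{a_s:s\le t\}\cup\{b_s:s<t\}$ is $u_t$, and it is unchanged if $b_t$ is added. Moreover,*
$$u(x)=a(\cos\Psi\,x)+b(\sin\Psi\,x).$$

*(iii) If $g$ is bounded and analytic on the unit disc and vanishes at $\zeta\in(0,1)$, then*
$$\|g(U)v_\zeta\|^2\le\sup|g|^2\,\frac{\zeta^{2T}}{1-\zeta^2}.$$

The width of the strip controls the condition number. The real part of $\psi$ acts as an angle of rotation, and it is unrestricted.

### 5.3 The candidate lists

**Example 5.1 (Two sequences).** Take $T\ge2$, $\eta=\delta/2$ and $Z=Z_0$. We also use $a_t$ and $b_t$ as labels of predictors. The omitted sets are
$$A_t=\{a_1,b_1,\dots,a_t,b_t\}\quad(1\le t\le T),\qquad B_t=\{b_1,\dots,b_t\}\quad(2\le t\le T).$$
The first sequence adds predictors from both families together. The second starts with the whole first family and adds the second family one predictor at a time.

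**Example 5.2 ($4d$ sequences).** Let $\delta\le1/4$ and $\eta=\delta/8$. Let $d$ be a power of two and $H_d$ a Hadamard matrix of order $d$. Put
$$H=H_d\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad Q=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix},$$
$$G=I_{4d}\otimes\Sigma_0+d^{-1/2}Q\otimes\Sigma_1.$$
Choose vectors $z_{k,t}$, for $k\le4d$ and $t\le T$, with Gram matrix $G$. With $O_k=\{l:Q_{kl}=-1\}$, the $k$th sequence has omitted sets
$$S_{k,t}=\{(k,s):s\le t\}\cup\{(l,s):l\in O_k,\ s<t\},\qquad 1\le t\le T.$$

Cancellation in Example 5.1 requires a rotation through $\pi/2$. In Example 5.2 the sequences cooperate, and the angle $\arctan d^{-1/2}$ suffices. This is the source of $\sqrt L$ in Theorem 2.

## 6 Conclusion

The factor-two comparison of MS and MA tolerates arbitrary correlation along one nested sequence. With two sequences, no fixed tolerance $\delta>0$ keeps the ratio bounded. For $L$ sequences, Corollary 1 places the transition at $\delta\asymp\{\sqrt L\log(p/L)\}^{-1}$.

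These are worst-case results. The examples use coefficients of widely different sizes and do not describe typical data. We have not determined the best constants in Theorem 2 or the best exponent in Theorem 3.

## Appendix

### A.1 Proof of Lemma 1

(i) For $r<1$, the matrix $\{\psi(rU)-\psi(rU)^\top\}/(2i)$ is Toeplitz with symbol $\operatorname{Im}\psi(re^{i\theta})$. Its norm is therefore at most $\eta$. Letting $r\uparrow1$ gives $\|\Psi-\Psi^\top\|\le2\eta$.

Now $Z_0=e^M$, where
$$M=\begin{pmatrix}0&\Psi\\-\Psi&0\end{pmatrix},$$
and the symmetric part of $M$ has norm at most $\eta$. Hence the derivative of $\log\|e^{sM}x\|^2$ in $s$ lies in $[-2\eta,2\eta]$ for $x\ne0$. This proves the spectral bound.

Multiplying out gives
$$\Sigma_0=(\cos\Psi)^\top\cos\Psi+(\sin\Psi)^\top\sin\Psi,$$
$$\Sigma_1=(\cos\Psi)^\top\sin\Psi-(\sin\Psi)^\top\cos\Psi.$$
The bound on $\Sigma_1$ follows from $\|Z_0^\top Z_0-(\cosh2\eta)I\|\le\sinh2\eta$. Finally, $\Psi e_1=0$, so $a_1=u_1$ and $(\Sigma_0)_{11}=1$.

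(ii) Since $\psi(0)=0$, both $\cos\Psi-I$ and $\sin\Psi$ are strictly upper triangular. Thus $a_t-(e_t,0)$ and $b_t-(0,e_t)$ lie in the span of $(e_s,0)$ and $(0,e_s)$ for $s<t$. By induction, that span equals the span of $a_s$ and $b_s$ for $s<t$. The statements about dual vectors follow. The identity holds because $\cos\Psi$ and $\sin\Psi$ commute and their squares sum to $I$.

(iii) Write $g(z)=(z-\zeta)h(z)$. Since $(U-\zeta I)v_\zeta=-\zeta^Te_T$, we have
$$g(U)v_\zeta=-\zeta^Th(U)e_T.$$
The entries of $h(U)e_T$ are the first $T$ Taylor coefficients of $h$. By Parseval's identity, their squared moduli sum to at most
$$\frac{\sup|g|^2}{2\pi}\int_0^{2\pi}\frac{d\theta}{|e^{i\theta}-\zeta|^2}=\frac{\sup|g|^2}{1-\zeta^2}.\qquad\square$$

### A.2 Proof of Theorem 1 and Remark 1

We first reduce the problem to squared biases. Suppose a regression with at most $p$ predictors satisfies Conditions D($\delta$) and N($L$). Suppose every candidate has squared bias at least $\underline B>0$, and some average has squared bias at most $\overline B>0$. Then
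$$K^*(p,L,\delta)\ge\underline B/\overline B. \tag{A.1}$$

To see this, append orthonormal predictors until there are $p$. They are orthogonal to the others, have zero coefficients, and are omitted by every model. Take $\Omega=I$ and multiply $\beta$ by $s$. The ratio is then at least $s^2\underline B/(s^2\overline B+p)$. An isometric embedding into $\mathbb R^n$, with $n$ large, secures (2.1). Now let $s\to\infty$.

Use Example 5.1 with $T=\lfloor p/2\rfloor$. Condition D($\delta$) holds by Lemma 1(i). List the omitted sets as
$$A_1,\ B_2,\ A_2,\ B_3,\ \dots,\ B_T,\ A_T, \tag{A.2}$$
and give them weights proportional to $1,\tau,\tau^2,\dots$. As $\tau\to0$, the law of $S$ given $j\in S$ concentrates on the first set in (A.2) that contains $j$. Hence $W$ tends to a limit $W_0$.

By Lemma 1(ii), the column of $ZW_0$ labelled $a_t$ is $u_t$. The column labelled $b_t$ is the dual vector $f_t$ of $b_t$ within $\{b_1,\dots,b_t\}$. This includes $t=1$, because $a_1$ and $b_1$ are orthonormal. The $f_t$ form an orthogonal basis of $\operatorname{span}\{b_1,\dots,b_T\}$.

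Set $\xi_a=v_\zeta$, and choose $\xi_b$ so that $\sum_t\xi_{b_t}f_t=-b(\sin\Psi\,v_\zeta)$. Then
$$ZW_0\xi=u(v_\zeta)-b(\sin\Psi\,v_\zeta)=a(\cos\Psi\,v_\zeta).$$
We have $\psi(\zeta)=\pi/2$ and $|\cos\psi|\le\cosh\eta<e^{\delta/2}$. Parts (i) and (iii) of Lemma 1 give
$$\|ZW_0\xi\|^2<e^{2\delta}\zeta^{2T}/(1-\zeta^2). \tag{A.3}$$
Perturb $\xi_b$ so that none of its entries is zero, keeping (A.3). Put $\beta=\Gamma^{-1}\xi$.

Every $A_t$ contains $a_1$, and $\beta_{a_1}\ge1=\|a_1\|$. Every $B_t$ contains $b_2$, and $|\beta_{b_2}|\to\infty$ as $\tau\to0$. By (5.1), all candidates have squared bias at least one for small $\tau$. By (5.2), the squared bias of the average is below the right side of (A.3) for small $\tau$. Theorem 1 follows from (A.1).

For Remark 1, all entries of $\xi$ are nonzero. By (5.1), the $k$th set in (A.2) has squared bias of exact order $\tau^{-2(k-1)}$. The last of these equals $\|\mu\|^2$. Along either sequence, the ratio of one bias reduction to the next therefore tends to infinity as $\tau\to0$, while the group sizes stay fixed. $\square$

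### A.3 Proof of the lower bound in Theorem 2

*Step 1: the design in Example 5.2.* The matrix $G$ is symmetric because $Q$ and $\Sigma_1$ are both skew-symmetric. Also $\|Q\|=2\sqrt d$. With $x=e^{\delta/4}$, Lemma 1(i) places the spectrum of $G$ in $[2/x-x,\ 2x-1/x]$.

This interval lies in $[x^{-4},x^4]$. Indeed, $2x^3-x^5-1$ and $x^5-2x^2+1$ vanish at $x=1$ and increase on $1\le x^2\le6/5$. Hence Condition D($\delta$) holds.

*Step 2: dual vectors.* Each $O_k$ has $d$ elements, and each $l$ belongs to exactly $d$ of these sets. Moreover $k\notin O_k$, and $Q$ vanishes on $O_k\times O_k$. It follows that
$$a_t^k=z_{k,t},\qquad b_t^k=-d^{-1/2}\sum_{l\in O_k}z_{l,t}$$
have the same Gram matrix as the columns of $Z_0$.

Every contrast $\sum_{l\in O_k}c_lz_{l,s}$ with $\sum_lc_l=0$ is orthogonal to all $a^k_t$ and $b^k_t$. Each $z_{l,s}$ with $l\in O_k$ is a multiple of $b_s^k$ plus such a contrast. By Lemma 1(ii), the dual vector of $z_{k,t}$ within $S_{k,t}$ is therefore
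$$a^k(\cos\Psi\,e_t)+b^k(\sin\Psi\,e_t).$$

*Step 3: cancellation.* Give $S_{k,t}$ weight proportional to $\tau^{t-1}$. As $\tau\to0$, the law of $S$ given $(k,t)\in S$ concentrates on $S_{k,t}$. Let
$$\theta=\arctan d^{-1/2},\qquad \zeta=\tanh(2\pi\theta/\delta),$$
$$g=\cos\psi-\sqrt d\sin\psi=\sqrt{d+1}\,\sin(\theta-\psi).$$
Then $g(\zeta)=0$ and $\sup|g|^2\le(d+1)e^{2\eta}$.

Take $\xi_{k,t}=\zeta^{t-1}/(4d)$ and $\beta=\Gamma^{-1}\xi$. By Step 2, the residual (5.2) tends to
$$\frac1{4d}\sum_{k,t}\{g(U)v_\zeta\}_t\,z_{k,t}.$$
The entries of $Q$ sum to zero, so the squared norm of this limit is at most
$$\frac{e^{2\eta}}{4d}\|g(U)v_\zeta\|^2\le\frac{(d+1)e^{4\eta}}{4d}\cdot\frac{\zeta^{2T}}{1-\zeta^2}<\frac{\zeta^{2T}}{1-\zeta^2}.$$

Every $S_{k,t}$ contains $(k,1)$, where $\|z_{k,1}\|=1$ and $\beta_{k,1}\to1$. By (5.1) and (A.1),
$$K^*(p,4d,\delta)\ge(1-\zeta^2)\zeta^{-2T}\qquad\text{if }T=\lfloor p/(4d)\rfloor\ge1. \tag{A.4}$$

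*Step 4: choice of $d$.* Suppose $L\ge4$. Let $d$ be the largest power of two not exceeding $\min(L/4,\delta^{-2})$, and put $\lambda=\exp\{-4\pi/(\delta\sqrt d)\}\le1$. Since $\log\coth x\ge2e^{-2x}$ and $\theta\le d^{-1/2}$, we have $\zeta^2\le e^{-\lambda}$.

If $\lambda T\ge1$, then $1-e^{-\lambda}\ge\lambda/2\ge1/p$, and (A.4) gives $K^*\ge e^{\lambda T}/p$. If $\lambda T<1$, the same bound follows from $K^*\ge1$. Finally,
$$\lambda T\ge\frac{\lambda\delta^2p}4-1,\qquad \frac1{\delta\sqrt d}\le\frac{\sqrt8}{\delta\sqrt L}+\sqrt2.$$
This proves (3.1) for $L\ge4$.

For $L=2,3$, repeat Step 4 using Theorem 1, with $T=\lfloor p/2\rfloor$ and $\lambda=e^{-\pi^2/(2\delta)}$. The extra factor $e^{-2\delta}$ is absorbed because $e^{3/2}<5$. $\square$

### A.4 Proof of the upper bound in Theorem 2

Write $\|\cdot\|_r$ for the Schatten $r$-norm, the $\ell^r$ norm of the singular values. We use the following theorem of Macaev, in the quantitative form of Gohberg and Krein (1970, Chapter III, Section 6).

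> There is an absolute constant $C_0$ such that, for $2\le r<\infty$, the strictly upper triangular part of any square matrix $M$ has Schatten $r$-norm at most $C_0r\|M\|_r$.

The same bound holds for any map that keeps entry $(i,j)$ when $i\in S_j$ and zeroes it otherwise, provided the sets $S_j$ are nested. To see this, place all row and column labels in one order, so that row $i$ precedes column $j$ exactly when $i\in S_j$. Then pad the matrix with zeros to a square matrix indexed by all the labels.

**Lemma 2.** *Let $G$ have spectrum in $[e^{-\delta},e^\delta]$, where $0<\delta\le1/4$. Let $S$ take values in a union of $L$ nested sequences. Then the smallest singular value of $W$ is at least*
$$\sigma:=\tfrac34\exp\{-C\delta^2p\,e^{-c/(\delta\sqrt L)}\},$$
*where $c,C>0$ are absolute constants.*

*Proof.* Discard the coordinates with $\gamma_j=0$. Put $F=W-I$ and $\Delta=G-I$, so that $\|\Delta\|\le2\delta$.

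*Step 1: eigenvalues.* We have $W=A\Gamma^{-1}$, where $A=EG_S^+$ satisfies
$$e^{-\delta}\Gamma\preceq A\preceq e^\delta\Gamma. \tag{A.5}$$
Thus $W$ is similar to $\Gamma^{-1/2}A\Gamma^{-1/2}$. Every eigenvalue of $F$ has modulus at most $e^\delta-1<1/2$.

*Step 2: Schatten norms.* For each coordinate $j$, draw a set $S(j)$ from the law of $S$ given $j\in S$. Let $V$ have columns $G_{S(j)}^+e_j$, so that $W=EV$. Let $\mathcal T$ keep entry $(i,j)$ exactly when $i\in S(j)$. Then $\mathcal TV=V$ and $\mathcal T(GV)=I$, whence
$$V-I=-\mathcal T(\Delta V). \tag{A.6}$$

The map $\mathcal T$ is a contraction for $\|\cdot\|_2$. Therefore $\|V-I\|_2\le2\delta(\sqrt p+\|V-I\|_2)$. Rearranging and taking expectations gives
$$\|F\|_2^2\le16\delta^2p. \tag{A.7}$$

Next, assign each $j$ to a sequence containing $S(j)$. Let $D_k$ be the coordinate projection onto the $p_k$ indices assigned to sequence $k$. Macaev's theorem and (A.6) give
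$$\|(V-I)D_k\|_r\le2C_0r\delta\{p_k^{1/r}+\|(V-I)D_k\|_r\}.$$
If $4C_0r\delta\le1$, it follows that $\|(V-I)D_k\|_r\le4C_0r\delta\,p_k^{1/r}$.

Apply the triangle inequality for $\|\cdot\|_{r/2}$ to $\sum_k(V-I)D_k(V-I)^\top$, and then use concavity:
$$\|V-I\|_r^2\le\sum_k\|(V-I)D_k\|_r^2\le(4C_0r\delta)^2L(p/L)^{2/r}.$$
Hence, for $r\ge2$ with $4C_0r\delta\le1$,
$$\|F\|_r^r\le(p/L)(4C_0r\delta\sqrt L)^r. \tag{A.8}$$

*Step 3: a determinant bound.* Split the singular value decomposition as $F=F_0+F_1$, where $F_1$ carries the singular values $s_j>1/4$. Put
$$\Lambda=\sum_{s_j>1/4}\log(1+4s_j).$$
Then $\Lambda\le(4\|F\|_r)^r$ for every $r\ge2$.

For complex $|z|<2$, let $M(z)=zF_1(I+zF_0)^{-1}$, so that
$$I+zF=\{I+M(z)\}(I+zF_0).$$
The ordered singular values of $M(z)$ are at most four times those of $F_1$. Hence the product of any subset of the singular values of $I+M(z)$ is at most $e^\Lambda$.

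The analytic function $\phi(z)=\det\{I+M(z)\}$ has no zero in $|z|<2$, by Step 1. It satisfies $\phi(0)=1$ and $|\phi|\le e^\Lambda$. Harnack's inequality, applied to the nonnegative harmonic function $\Lambda-\log|\phi|$, gives $\Lambda-\log|\phi(1)|\le3\Lambda$.

Thus $|\phi(1)|\ge e^{-2\Lambda}$. The smallest singular value of $I+M(1)$ is then at least $e^{-3\Lambda}$, and that of $W$ is at least $\frac34e^{-3\Lambda}$.

*Step 4: choice of $r$.* Let $r=(16eC_0\delta\sqrt L)^{-1}$. If $r\ge2$, then (A.8) applies and gives
$$\Lambda\le(p/L)e^{-r}=(16eC_0)^2\delta^2p\,r^2e^{-r}\le C\delta^2p\,e^{-r/2}.$$
If $r<2$, then (A.7) gives $\Lambda\le256\delta^2p\le C\delta^2p\,e^{-r/2}$. $\square$

We now compare with the orthonormal problem. Let $X_j$ be the $j$th column of $X$, and put
$$R^0(w)=\sum_j\{\gamma_j^2\beta_j^2+(1-\gamma_j)^2X_j^\top\Omega X_j\}.$$
This is the risk of the same list in an orthonormal regression with coordinate variances $X_j^\top\Omega X_j$.

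By (5.2) and Lemma 2, the squared bias of $w$ is at least $e^{-\delta}\sigma^2\sum_j\gamma_j^2\beta_j^2$. Apply the same argument to $X$, its Gram matrix, and the included sets, which also form at most $L$ nested sequences. It gives
$$\|P(w)\varepsilon\|^2\ge e^{-\delta}\sigma^2\sum_j(1-\gamma_j)^2(X_j^\top\varepsilon)^2.$$
Therefore $R(w)\ge e^{-\delta}\sigma^2R^0(w)$ for every $w$.

At a vertex, (5.1) and its analogue for $X$ give $R\le e^\delta R^0$. Hence
$$R^{\rm MS}\le e^{2\delta}\sigma^{-2}K_0R^{\rm MA}.$$
Since $16e^{1/2}/9<3$, this proves the last assertion of Theorem 2.

It remains to bound $K_0$. Write $R^0_{\min}$ for the minimum of $R^0$ over the vertices.

If $w$ is supported on one sequence, then $\{j:\gamma_j>t\}$ is one of its omitted sets for each $t\in(0,1)$. Draw $t$ with distribution function $t^2/\{t^2+(1-t)^2\}$. Predictor $j$ is then omitted with probability at most $2\gamma_j^2$, and included with probability at most $2(1-\gamma_j)^2$. Thus $R^0_{\min}\le2R^0(w)$. The same rounding works for any $w$ on the list of all subsets, which proves Remark 2.

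In general, write $w=\sum_k\pi_kw^{(k)}$, where $w^{(k)}$ is a weight vector on sequence $k$. All cross terms in $R^0$ are nonnegative, so
$$R^0(w)\ge\sum_k\pi_k^2R^0(w^{(k)})\ge R^0_{\min}/(2L).$$
By Carathéodory's theorem, the same $\gamma$ can also be obtained from at most $p+1$ candidates. Hence $K_0\le2\min(L,p+1)$, and (3.2) follows. $\square$

### A.5 Proof of Corollary 1

Put $s=\delta\sqrt L$ and $x=p/L\ge3$, so that $\delta^2p=s^2x$.

If $s\log x\le c_2$, then $s^2xe^{-c_2/s}\le c_2^2$, and (3.2) gives (i).

If $s\log x\ge4C_1$, then
$$s^2xe^{-C_1/s}\ge16C_1^2x^{3/4}/\log^2x\ge c\sqrt x,$$
and (3.1) gives (ii). $\square$

### A.6 Proof of Theorem 3

We return to Example 5.1 and Appendix A.2, but now keep $\tau$ fixed as $T$ grows. Constants $C$ depend only on $\delta$. Give the sets (A.2) weights proportional to
$$1,\ \vartheta\tau,\ \vartheta\tau^2,\ \dots,\qquad 0<\vartheta\le1.$$

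*Step 1: a weighted norm.* Define $\rho\in(\zeta,1)$ by $\psi(\rho)=\pi$, and put
$$|\xi|_\rho=\sum_t\rho^{-t}(|\xi_{a_t}|+|\xi_{b_t}|).$$
We use the same notation for a single block and for induced matrix norms. Call $t$ the time of $a_t$ and $b_t$. A vector supported on times at most $t$ satisfies
$$|\xi|_\rho\le C\rho^{-t}\|\xi\|. \tag{A.9}$$

From Appendix A.2 and Lemma 1(ii),
$$W_0=\begin{pmatrix}\cos\Psi&0\\ \sin\Psi&V_0\end{pmatrix},\qquad b(V_0e_t)=f_t,$$
where $V_0$ is upper triangular. The $f_t$ are orthogonal and $\|f_t\|^2\ge e^{-\delta}$, so $\|V_0^{-1}\|\le e^\delta$. Each column of $W_0$ has Euclidean norm at most $e^\delta$. Applying (A.9) column by column gives
$$|W_0|_\rho+|V_0^{-1}|_\rho\le C.$$

Let $j$ have time $t$, and consider the first set in (A.2) containing it. Given $j\in S$, the set $i$ places later has probability at most $\tau^i$, and it involves only times up to $t+i$. For $\tau\le\rho/2$, (A.9) therefore gives
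$$|W-W_0|_\rho\le C\sum_{i\ge1}(\tau/\rho)^i\le C\tau. \tag{A.10}$$
This bound is uniform in $T$ and $\vartheta$.

*Step 2: solving all but two equations.* The only zeros of $\cos\psi$ in $|z|\le\rho$ are the simple zeros $\pm\zeta$. Write $\cos\psi(z)=(z^2-\zeta^2)h(z)$. Then $1/h$ is analytic on a disc of radius greater than $\rho$. Since $|U|_\rho\le\rho$, we have $|h(U)^{-1}|_\rho\le C$.

Let $\Pi$ set the coordinates $a_{T-1}$ and $a_T$ to zero. Given $x=(x_a,x_b)$, define $\omega_1=\omega_2=0$ and
$$\omega_{t+2}=\zeta^2\omega_t+x_{a_t}\qquad(t\le T-2).$$
Then $|\omega|_\rho\le(\zeta/\rho)^2|\omega|_\rho+\rho^{-2}|x|_\rho$, so $|\omega|_\rho\le C|x|_\rho$. Define a linear map $\Theta$ by
$$(\Theta x)_a=h(U)^{-1}\omega,\qquad(\Theta x)_b=V_0^{-1}\{x_b-\sin\Psi\,(\Theta x)_a\}.$$
It satisfies $|\Theta|_\rho\le C$ and $\Pi W_0\Theta=\Pi$.

Also define
$$\xi^0_a=h(\zeta)h(U)^{-1}v_\zeta,\qquad \xi_b^0=-V_0^{-1}\sin\Psi\,\xi^0_a.$$
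Then $\Pi W_0\xi^0=0$ and $|\xi^0|_\rho\le C$. The entry $\xi^0_{a_1}$ is $h(\zeta)$ times a partial Taylor sum of $1/h$ at $\zeta$. It therefore tends to one as $T\to\infty$.

By (A.10), we can fix $\tau$, depending only on $\delta$, so that
$$\xi=\{I+\Theta(W-W_0)\}^{-1}\xi^0$$
exists and $|\xi-\xi^0|_\rho\le1/4$. Applying $\Pi W_0$ to $\xi+\Theta(W-W_0)\xi=\xi^0$ gives $\Pi W\xi=0$. Thus $W\xi$ is supported on times $T-1$ and $T$, and $|W\xi|_\rho\le C$. For large $T$ we obtain
$$\|W\xi\|\le C\rho^T,\qquad \xi_{a_1}\ge1/2,\qquad\|\xi\|\le C. \tag{A.11}$$

*Step 3: scaling.* For a large integer $q$, take
$$\vartheta=q^{-1/2},\qquad T=\Big\lceil\frac{\log q}{2\log(1/\rho)}\Big\rceil,\qquad\beta=2e^{\delta/2}\sqrt q\,\Gamma^{-1}\xi.$$
By (5.2) and (A.11), the average has squared bias at most $Cq\rho^{2T}\le C$. Also $\beta_{a_1}^2\ge e^\delta q$. Every $\gamma_j$ is at least $\vartheta\tau^{2T}/2$, so
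$$\|\mu\|^2\le Cq^2\tau^{-4T}\le q^{C'}$$
for a constant $C'\ge1$ depending only on $\delta$.

*Step 4: spreading one predictor.* Append $q-1$ orthonormal predictors that are orthogonal to all the others and have zero coefficients. Join them with predictor $a_1$ in a block of $q$ columns. Multiply this block on the right by an orthogonal matrix whose first row is $q^{-1/2}(1,\dots,1)$.

Condition D($\delta$) is preserved. Each coefficient in the block now has square $\beta_{a_1}^2/q\ge e^\delta$. By (5.1), each of these $q$ predictors contributes at least one to the risk of any subset model: through squared bias if omitted, and through variance if included. Every subset model thus has risk at least $q$.

Let the first sequence omit the whole block and the second include it. The squared biases are unchanged. The second sequence has total weight at most $\vartheta$, so
$$\operatorname{tr}P(w)^2\le2T+(q-1)\vartheta^2\le2T+1.$$
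Hence $R(w)=O(\log q)$, and the list has $2T-1$ models.

Finally, take $\alpha=1/(2C')$ and $q=\lceil n^\alpha\rceil$. For large $n$, we have $\|\mu\|^2\le n$ and $p=q+2T-1<n$, so the example embeds in $\mathbb R^n$. $\square$

### A.7 Proof of Corollary 2

Let $P^{(0)}$ be the projection on the original $2T$ predictors, and $P^{(1)}$ the projection on the $q-1$ appended ones. For any weight vector $w$,
$$P(w)=P^\circ(w)+\pi(w)P^{(1)},$$
where $P^\circ(w)$ is the averaged hat matrix before Step 4, and $\pi(w)$ is the weight on the second sequence. Put
$$Y=\|P^{(1)}\varepsilon\|^2\sim\chi^2_{q-1},\qquad D(w)=\|\{P^{(0)}-P^\circ(w)\}y\|^2.$$
Up to a term not depending on $w$, the Mallows criterion is
$$D(w)+\pi(w)^2Y-2\pi(w)(Y-q+1)+2\operatorname{tr}P^\circ(w).$$

Compare $\hat w$ with the weights $w$ of Appendix A.6. Using $2|x(Y-q+1)|\le x^2Y/2+2(Y-q+1)^2/Y$, we get
$$D(\hat w)+\tfrac12\pi(\hat w)^2Y\le D(w)+\tfrac32\pi(w)^2Y+\frac{4(Y-q+1)^2}Y+4T.$$
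The right side is $O_p(\log n)$, since $D(w)\le C+2\|P^{(0)}\varepsilon\|^2$ and $\pi(w)^2\le1/q$. The loss of $\hat w$ is at most
$$2D(\hat w)+2\|P^{(0)}\varepsilon\|^2+\pi(\hat w)^2Y=O_p(\log n).$$

A model in the first sequence has loss at least its squared bias, which is at least $q$. A model in the second has loss at least $Y$, and $Y/q\to1$ in probability. $\square$

### A.8 Proof of Proposition 1

Let the entries of $w$ be multiples of $1/N$. Every positive $\gamma_j$ is then at least $1/N$. The averaged residual is $M\mu$, where $M=ZAZ^\top$ and $A=EG_S^+$.

Inequality (A.5) holds for every $\delta$. It shows that each nonzero eigenvalue of $M$ is at least $e^{-2\delta}/N$. Hence $M^2\succeq(e^{-2\delta}/N)M$.

The same argument for $X$ and the included sets gives $P(w)^2\succeq(e^{-2\delta}/N)P(w)$. Therefore
$$R(w)\ge\frac{e^{-2\delta}}N\big[\mu^\top M\mu+\operatorname{tr}\{P(w)\Omega\}\big].$$
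The bracket is the $w$-weighted mean of the candidates' risks, so it is at least $R^{\rm MS}$. $\square$

## References

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Cui, G. and Yang, Y. (2026). Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

Drmač, Z., Omladič, M. and Veselić, K. (1994). On the perturbation of the Cholesky factorization. *SIAM Journal on Matrix Analysis and Applications* 15, 1319–1332.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Kahan, W. (1973). Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proceedings of the American Mathematical Society* 39, 235–241.

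Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 43–68.

Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. arXiv:2309.13239.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246–262.

Xu, W. and Zhang, X. (2025). From model selection to model averaging: a comparison for nested linear models. arXiv:2202.11978. Theorem and assumption numbers refer to the arXiv version.
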